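# Unknown Max-Stable Survival Copulas under Dependent Censoring: Minimax Lower Bounds and Rate-Optimal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the root-$n$ inference of Gueye, Helali and Wade under dependent censoring extends when the survival copula is only known to be max-stable. For Weibull margins with parameters in a compact set, let $\gamma$ be the censoring shape divided by the event shape. The minimax rate for the event survival function is $(\log n)^{-(1-\gamma)}$ for $\gamma<1$, $n^{-(1-1/\gamma)}$ for $1<\gamma<2$, $\sqrt{\log n/n}$ for $\gamma=2$, and $n^{-1/2}$ for $\gamma>2$. Under a common clock, $\gamma=1$, no consistent estimator exists. For the joint survival function, the minimax rate is logarithmic at every $\gamma\ne1$. The lower bounds hold in finite samples, even with recorded ties and known shapes.

When the censoring margin is known, we attain the same rates for a nonparametric event margin. This requires an event hazard within constant factors of a Weibull hazard on the censoring time scale. It covers the times at which the cumulative censoring hazard is at most a fixed fraction of that of the observed minimum. None of the estimators uses $\gamma$.

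**Keywords:** dependent censoring; competing risks; max-stable survival copulas; Marshall–Olkin copula; minimax rates.

## 1 Introduction

A censored observation consists of the smaller of an event time $T$ and a censoring time $C$, with a mark showing which came first. Such data do not determine the law of $T$ [12]. Identification can be restored by fixing the copula [16], or by suitable parametric models for the copula and the margins, which also give root-$n$ estimators [1].

Gueye, Helali and Wade [4] propose max-stability as the structural restriction. In their generalized Cox model with deterministic reductions, a dependent max-stable copula must be of Marshall–Olkin type, and the two cumulative hazards must be multiples of one clock. They estimate the event survival function efficiently at rate $n^{-1/2}$, and show that recording ties identifies the joint law. Max-stable copulas in general form an infinite-dimensional family. We ask what precision is possible over that whole family.

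The closest earlier work is that of Emoto and Matthews [2]. They combine Weibull margins with the Pickands class of max-stable copulas, and prove identifiability and consistency of maximum likelihood; equal shapes must be excluded. We know of no rate or minimax lower bound for their model. For nonparametric Archimedean copulas, recent work gives identification with parametric margins [6], and identification and consistency with an excluded covariate [11]. With one known margin, Schwarz, Jongbloed and Van Keilegom [9] identify the other within certain parametric Archimedean families, assuming that the observed time and the mark are independent.

We determine the minimax rates in the model of [2]. With $\gamma$ the ratio of the censoring shape to the event shape, define

$$
\rho_n(\gamma)=\begin{cases}
(\log n)^{-(1-\gamma)},&0<\gamma<1,\\
1,&\gamma=1,\\
n^{-(1-1/\gamma)},&1<\gamma<2,\\
(\log n/n)^{1/2},&\gamma=2,\\
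n^{-1/2},&\gamma>2.
\end{cases}\tag{1}
$$

No estimator of the event survival function improves on $\rho_n(\gamma)$ uniformly over the model. No estimator of the joint survival function improves on $\rho_n(\gamma\wedge\gamma^{-1})$. For $\gamma\ne1$, explicit estimators attain both rates. Thus the root-$n$ rate of [4] extends to an unknown max-stable copula with Weibull margins exactly when $\gamma>2$, and the common clock is the worst case.

Our second upper bound removes the parametric form of the event margin, under the restrictions given in the abstract. It rests on a monotone relation between two quantities that become observable when the censoring margin is known.

The lower bounds use Le Cam's two-point method [13]. Slow rates caused by identification at a boundary are familiar in other models; see Ishwaran [5] for Weibull mixtures and Khan and Tamer [7] for inverse weighting.

Section 2 describes the models, and Section 3 gives the identification formulas. Section 4 states the lower bounds, and Section 5 constructs matching estimators. Section 6 discusses limitations. All proofs are in Appendix A.

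## 2 Max-Stable Models and Observation Schemes

### 2.1 The latent model

A stable-tail dependence function is a convex function $\ell$ on $\mathbb R_+^2$, homogeneous of order one, with $x\vee y\le\ell(x,y)\le x+y$. The max-stable copulas are exactly the functions $\exp\{-\ell(-\log u,-\log v)\}$ [3, 8]. We write $\ell_1,\ell_2$ for the left partial derivatives, which lie in $[0,1]$.

**Assumption 2.1 (Max-stable model).** For a stable-tail dependence function $\ell$ and increasing bijections $\Lambda^1,\Lambda^2$ of $\mathbb R_+$,

$$
S_{T,C}(t,s):=\mathbb P(T>t,C>s)=\exp\{-\ell(\Lambda^1(t),\Lambda^2(s))\}.
$$

This assumption holds throughout. Put

$$
Z=T\wedge C,\qquad S_T=e^{-\Lambda^1},\qquad \Psi=\ell(\Lambda^1,\Lambda^2),\qquad H(t)=\mathbb P(Z>t)=e^{-\Psi(t)}.
$$

**Example 1 (Common clock).** The model of [4] has $\Lambda^1=a\Psi$, $\Lambda^2=b\Psi$ and

$$
\ell_{a,b}(x,y)=x+y-(a+b-1)\min(x/a,y/b),
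$$

where $a,b\in(0,1]$ and $a+b\ge1$.

**Example 2 (Weibull margins).** For $\gamma>0$ and $M\ge2$, let $\mathcal W(\gamma,M)$ consist of the models with arbitrary $\ell$ and

$$
\Lambda^1(t)=\lambda_1t^\alpha,\qquad\Lambda^2(t)=\lambda_2t^\beta,\qquad \beta/\alpha=\gamma,\qquad\lambda_1,\lambda_2,\beta\in[1/M,M].
$$

**Example 3 (Nonparametric event margin).** If the censoring margin is known, a change of time gives $\Lambda^2(t)=t$. Let $\mathcal N(\gamma,M)$ consist of the models with this $\Lambda^2$, arbitrary $\ell$, and

$$
\Lambda^1(t)=\int_0^t\kappa(s)\,\mathrm d(s^{1/\gamma}),
$$

where $\kappa$ is any measurable function with values in $[1/M,M]$.

Both classes contain the subclass $\mathcal E(\gamma)$ in which $\ell$ is arbitrary, $\Lambda^2(t)=t$, and $\Lambda^1(t)=ct^{1/\gamma}$ for some $c\in[1,2]$.

### 2.2 Observable submeasures

As in [4], the complete scheme records $(Z,\Delta)$, where $\Delta=1,0,2$ according as $T<C$, $C<T$ or $T=C$. The binary scheme records $(Z,\delta)$, where $\delta=\mathbf 1_{\{T\le C\}}$. Our lower bounds allow complete observations. Our estimators use only binary ones.

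**Proposition 2.2 (Observable submeasures).** For $j=0,1$, we have $\mathbb P(Z\in\mathrm dt,\Delta=j)=H(t)\,\mathrm dA_j(t)$, where

$$
\mathrm dA_1=\ell_1(\Lambda^1,\Lambda^2)\,\mathrm d\Lambda^1,\qquad
\mathrm dA_0=\ell_2(\Lambda^1,\Lambda^2)\,\mathrm d\Lambda^2.
$$

This is the classical formula for cause-specific hazards [12], written so as to allow singular copulas.

## 3 Identification

### 3.1 Known censoring margin

The ratio

$$
v(t)=\Lambda^2(t)/\Psi(t)\in(0,1]
$$

is a time-dependent version of the censoring loading $b$ of Example 1. It is observable when $\Lambda^2$ is known.

**Proposition 3.1 (Monotone link).** There is a nondecreasing function $m:(0,1)\to[0,1]$, depending only on $\ell$, such that on $\{v<1\}$,

$$
\mathrm dA_0=m(v)\,\mathrm d\Lambda^2,\qquad
\Lambda^1=\Psi e^{-J(v)},\qquad
J(w)=\int_0^w\frac{m(u)}{1-um(u)}\,\mathrm du.\tag{2}
$$

If $\Lambda^2$ is known and $\inf_t v(t)=0$, the binary law identifies $S_T$ on $\{v<1\}$.

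Tedesco [11] uses an analogous hazard representation for Archimedean copulas, with $H$ as the index. In (2), the event margin depends on the link all the way down to $v=0$. In $\mathcal N(\gamma,M)$, small values of $v$ occur near time zero if $\gamma>1$, in the far tail if $\gamma<1$, and never if $\gamma=1$.

### 3.2 Weibull margins

With Weibull margins, neither margin needs to be known. The following identities make the identifiability result of [2] explicit enough for rate calculations.

**Proposition 3.2 (Moment identities).** In $\mathcal W(\gamma,M)$ with $\gamma\neq1$, for $j=1,2$,

$$
\int_0^\infty H(t)^{j+1}\Psi(t)\frac{\mathrm dt}t
=\frac1\alpha\,\mathbb E[\delta H(Z)^j]+\frac1\beta\,\mathbb E[(1-\delta)H(Z)^j].\tag{3}
$$

The determinant of this linear system in $(1/\alpha,1/\beta)$ is bounded away from zero over the class. If $\gamma>1$, then also

$$
\lambda_1=\Psi(1)-\Big(1-\frac\alpha\beta\Big)\mathbb E X,\qquad
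X=\frac{(1-\delta)\mathbf 1_{\{Z\le1\}}}{Z^\alpha H(Z)}.\tag{4}
$$

The variable $X$ can have tail index $\gamma$. This explains why the last three rates in (1) are the classical ones for a heavy-tailed mean.

## 4 Lower Bounds

### 4.1 An alternative to every max-stable copula

The basic construction rescales the whole event hazard, while changing the observed law only where few observations fall.

**Theorem 4.1 (Local lower bound).** Let $0<\gamma<2$ and $n\ge3$, and let $\ell$ be any stable-tail dependence function. Set

$$
\varepsilon=\rho_n(\gamma)/4,\qquad c=\ell(1,\varepsilon),\qquad
\widetilde\ell(x,y)=\max\{x,\ell(x/c,y)\}.
$$

The models $(\ell,t^{1/\gamma},t)$ and $(\widetilde\ell,ct^{1/\gamma},t)$ belong to $\mathcal E(\gamma)$ and have event survival functions $S_T$ and $S_T^{\,c}$. Their laws for $n$ complete observations are at total variation distance at most $1/2$.

**Remark 4.2 (Size of the change).** For $\ell=\ell_{a,b}$, we have $c-1\ge\varepsilon(1-a)/b$. The change is therefore of order $\rho_n(\gamma)$ at every copula of Example 1 with $a<1$. At independence, $\widetilde\ell=\ell_{1,1-1/c}$ is again a Marshall–Olkin function. For the Gumbel function $(x^\theta+y^\theta)^{1/\theta}$, the change has order $\rho_n(\gamma)^\theta$, which is still logarithmic when $\gamma<1$.

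### 4.2 Minimax lower bounds

**Theorem 4.3 (Event survival function).** For every $\gamma>0$, every $n\ge3$, and every estimator $\widehat S$ based on $n$ complete observations,

$$
\sup_{\mathbb P\in\mathcal E(\gamma)}\mathbb P\Big\{|\widehat S-S_T(1)|\ge\frac{\rho_n(\gamma)}{200}\Big\}\ge\frac14.
$$

The supremum can be restricted to two models, both with $v(1)\le1/2$. One of them has independent censoring.

**Corollary 4.4 (Joint survival function).** For every $\gamma>0$, every $n\ge3$, and every estimator based on $n$ complete observations,

$$
\sup_{\mathbb P\in\mathcal W(\gamma,2)}\mathbb P\Big\{\|\widehat S_{T,C}-S_{T,C}\|_\infty\ge\frac{\rho_n(\gamma\wedge\gamma^{-1})}{200}\Big\}\ge\frac14.
$$

The constants do not depend on $\gamma$, so the bounds also describe a neighbourhood of the common clock.

**Corollary 4.5 (No consistency near a common clock).** Suppose that, for a fixed $K$,

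$$
-\frac K{\log\log n}\le\gamma_n-1\le\frac K{\log n}.
$$

Then no estimator of $S_T(1)$ is consistent uniformly over $\mathcal E(\gamma_n)$.

## 5 Rate-Optimal Estimation

Let $\widehat H$ be the empirical survival function of $Z_1,\dots,Z_n$, and let $\widehat\Psi=-\log\widehat H$. We write $X_n=O_P(r_n)$ uniformly over a class if

$$
\lim_{K\to\infty}\limsup_n\sup_{\mathbb P}\mathbb P(|X_n|>Kr_n)=0.
$$

Minimax rates are understood in this sense. An estimator may be given any value on a sample for which its definition fails.

### 5.1 Weibull margins

Obtain $(\widehat\alpha,\widehat\beta)$ by solving (3), with $\widehat H$, $\widehat\Psi$ and sample means in place of $H$, $\Psi$ and expectations. The integrand is zero where $\widehat H=0$.

To estimate the dependence, put $R(p)=\ell(\lambda_1(1-p),\lambda_2p)$. By homogeneity,

$$
R(p(t))=\frac{\Psi(t)}{t^\alpha+t^\beta},\qquad p(t)=\frac{t^\beta}{t^\alpha+t^\beta}.\tag{5}
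$$

Define $\widehat R(\widehat p(t))$ by inserting $\widehat\Psi,\widehat\alpha,\widehat\beta$ in (5), for $t$ in

$$
U=\{t:n^{-1/4}\le\widehat\Psi(t)\le\tfrac14\log n\}.
$$

Extend $\widehat R$ to $[0,1]$ by its limits at the two ends of $\widehat p(U)$. Set

$$
\widehat S_{T,C}(t,s)=\exp\Big\{-(t^{\widehat\alpha}+s^{\widehat\beta})\,\widehat R\Big(\frac{s^{\widehat\beta}}{t^{\widehat\alpha}+s^{\widehat\beta}}\Big)\Big\}.
$$

If $\widehat\beta>\widehat\alpha$, let $\widehat\lambda_1$ be the empirical version of (4). Otherwise let $\widehat\lambda_1=\widehat R(0)$. Finally, put $\widehat S_T(t)=\exp(-\widehat\lambda_1t^{\widehat\alpha})$.

**Theorem 5.1 (Minimax rates with Weibull margins).** For every $\gamma\ne1$ and $M\ge2$, uniformly over $\mathcal W(\gamma,M)$,

$$
\|\widehat S_T-S_T\|_\infty=O_P\{\rho_n(\gamma)\},\qquad
\|\widehat S_{T,C}-S_{T,C}\|_\infty=O_P\{\rho_n(\gamma\wedge\gamma^{-1})\}.
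$$

Both rates are optimal, by Theorem 4.3 and Corollary 4.4.

*Table 1: Minimax rates with Weibull margins and an unknown max-stable copula, under either observation scheme.*

| Shape ratio | Event survival $S_T$ | Joint survival $S_{T,C}$ |
|---|---|---|
| $\gamma<1$ | $(\log n)^{-(1-\gamma)}$ | $(\log n)^{-(1-\gamma)}$ |
| $\gamma=1$ | not identified | not identified |
| $1<\gamma<2$ | $n^{-(1-1/\gamma)}$ | $(\log n)^{-(1-1/\gamma)}$ |
| $\gamma=2$ | $(\log n/n)^{1/2}$ | $(\log n)^{-1/2}$ |
| $\gamma>2$ | $n^{-1/2}$ | $(\log n)^{-(1-1/\gamma)}$ |

### 5.2 Nonparametric event margin

We now take $\Lambda^2(t)=t$ and estimate the link in (2). Fix $\eta\in(0,1/2]$ and put $\bar w=1-\eta$. For convenience the sample has size $2n$, which does not affect the rates.

The first half gives $\widehat H$, $\widehat\Psi$, the index $\widehat v(t)=t/\widehat\Psi(t)$, and the window

$$
V=\{t:n^{-1}\log n\le\widehat\Psi(t)\le\tfrac14\log n\}.
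$$

For $N\in\{1,\dots,n\}$, put $h=\bar w/N$ and $I_j=((j-1)h,jh]$ for $1\le j\le N$. Define

$$
B_j=\{t\in V:\widehat v(t)\in I_j\},\qquad
e_j=n\int_{B_j}\widehat H(t)\,\mathrm dt,\qquad
Q_N=h+h\sum_{j=1}^N\min(1,1/e_j).
$$

Thus $e_j$ estimates the total time at risk in bin $j$. Choose $N$ to minimize $Q_N$.

Let $D_j$ count the observations in the second half with $Z\in B_j$ and $\delta=0$. On $I_j$, set

$$
\widehat m=\min(D_j/e_j,\,1+\eta)\ \text{ if }e_j\ge1,\qquad\widehat m=0\ \text{ otherwise}.
$$

The truncation level exceeds one to avoid a first-order bias when $m=1$, as under independence. Define $\widehat J$ from $\widehat m$ as in (2), and put

$$
\widetilde S_T(t)=\exp\big\{-\widehat\Psi(t)\,e^{-\widehat J(\widehat v(t)\wedge\bar w)}\big\}.
$$

**Theorem 5.2 (Minimax rates with a nonparametric event margin).** For every $\gamma\ne1$, $M\ge2$ and $\eta\in(0,1/2]$, uniformly over $\mathcal N(\gamma,M)$,

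$$
\sup_{t:\,v(t)\le1-\eta}|\widetilde S_T(t)-S_T(t)|=O_P\{\rho_n(\gamma)\}.
$$

This rate is optimal, by Theorem 4.3.

**Remark 5.3 (Why the times are restricted).** If $\ell(x,y)=x\vee y$, then $\Lambda^1$ can be modified wherever it stays below $\Lambda^2$ without changing the data. At those times $v=1$, so some restriction on $t$ is necessary.

## 6 Conclusion and Discussion

The root-$n$ rate in [4] depends on the simultaneous-shock structure of that model. Under max-stability alone, with Weibull margins, the rate is set by how quickly the two marginal clocks separate. The joint law can then be learned only at a logarithmic rate. With a known censoring margin, the parametric form of the event margin does not improve the rate: in the loss of Theorem 5.2, $\mathcal N(\gamma,M)$ has the same minimax rate as $\mathcal E(\gamma)$, where that margin is known up to one constant.

We have not derived sharp constants or limit distributions, and we report no numerical study. The upper bounds are for fixed $\gamma$. The logarithmic ones use follow-up times that grow with $n$.

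## A Proofs

Put $k(r)=\ell(1,r)$ and $w(r)=r/k(r)$, and let $k'$ be the left derivative. At $r=\Lambda^2/\Lambda^1$, homogeneity gives

$$
\Psi=\Lambda^1k(r),\qquad v=w(r),\qquad\ell_2(\Lambda^1,\Lambda^2)=k'(r).\tag{6}
$$

Constants in $\lesssim$ and $\asymp$ depend only on $\gamma,M,\eta$. We abbreviate $\rho_n(\gamma)$ to $\rho_n$.

### A.1 Proof of Proposition 2.2

By symmetry and a change of time, it suffices to treat $j=0$ with $\Lambda^2(t)=t$. For $0<\varepsilon<t_1<t_2$, Fubini's theorem gives

$$
\int_{t_1}^{t_2}\frac{S_{T,C}(s,s-\varepsilon)-S_{T,C}(s,s)}\varepsilon\,\mathrm ds
=\mathbb E\,\frac{\operatorname{Leb}\{[C,C+\varepsilon)\cap[t_1,t_2\wedge T)\}}\varepsilon.
$$

Both quotients lie in $[0,1]$. As $\varepsilon\downarrow0$, the first tends to $H(s)\ell_2(\Lambda^1(s),s)$ and the second to $\mathbf 1_{\{t_1\le C<t_2\wedge T\}}$. Bounded convergence proves the claim. ∎

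### A.2 Proof of Proposition 3.1

We have $1/w(r)=\ell(1/r,1)$. The function $\ell(\cdot,1)$ is convex, nondecreasing and unbounded, and equals one at zero. It is therefore strictly increasing wherever it exceeds one. Hence $w$ is an increasing bijection from some interval $(0,r_1)$, with $r_1\le\infty$, onto $(0,1)$, and equals one afterwards.

Define $m(w(r))=k'(r)$ for $r<r_1$. By convexity $m$ is nondecreasing, and (6) gives $\mathrm dA_0=m(v)\,\mathrm d\Lambda^2$. Almost everywhere, $w'=(1-wk')/k$, so

$$
(\log k)'=\frac{m(w)}{1-wm(w)}\,w'.
$$

Since $k(0)=1$, integration gives $\log k(r)=J(w(r))$. With (6), this proves (2).

Now take two models with the same $\Lambda^2$ and the same binary law. They share $\Psi$, $v$ and $A_0$. Their links agree at $v(t)$ for $\mathrm d\Lambda^2$-almost every $t$ in $\{v<1\}$, hence for a dense set of such $t$. If $\inf v=0$, continuity of $v$ shows that the links agree on a dense subset of $(0,\sup v)$. Being monotone, they agree almost everywhere there. By (2), the two event margins coincide on $\{v<1\}$. ∎

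### A.3 Proof of Proposition 3.2

The ratio $r(t)=(\lambda_2/\lambda_1)t^{\beta-\alpha}$ is strictly monotone. Thus $\ell$ is differentiable at $(\Lambda^1(t),\Lambda^2(t))$ for all but countably many $t$. The chain rule gives $\mathrm dA_1+\mathrm dA_0=\mathrm d\Psi$, so ties have probability zero.

Put $\pi=\Lambda^2\ell_2/\Psi$. Euler's identity $\Lambda^1\ell_1+\Lambda^2\ell_2=\Psi$ gives

$$
\mathrm dA_1=\alpha(1-\pi)\Psi\frac{\mathrm dt}t,\qquad
\mathrm dA_0=\beta\pi\Psi\frac{\mathrm dt}t.\tag{7}
$$

Hence $\Psi\,\mathrm dt/t=\mathrm dA_1/\alpha+\mathrm dA_0/\beta$. Multiplying by $H^{j+1}$ and integrating proves (3).

By (6), $\pi=w(r)k'(r)$ is nondecreasing in $r$. Also $\pi\le r$ and $1-\pi\le1/r$. Therefore

$$
q(t)=\mathbb P(\delta=1\mid Z=t)=\frac{\alpha(1-\pi)}{\alpha(1-\pi)+\beta\pi}
$$

is monotone. Its limits at the two ends of $(0,\infty)$ are $0$ and $1$ in some order, and they are approached uniformly over the class.

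With $Z'$ an independent copy of $Z$, the determinant of (3) equals

$$
-\tfrac12\mathbb E\big[H(Z)H(Z')\{q(Z)-q(Z')\}\{H(Z)-H(Z')\}\big].
$$

The integrand has constant sign. Choose $t_1<t_2$, depending only on $\gamma,M$, such that both $q$ and $H$ change by at least $1/2$ between $t_1$ and $t_2$. The absolute value of the determinant is then at least

$$
\tfrac14\,\mathbb E[H(Z);Z\le t_1]\;\mathbb E[H(Z);Z\ge t_2]=\tfrac1{16}\{1-H(t_1)^2\}H(t_2)^2\gtrsim1.
$$

Finally, (7) gives $\mathrm d(t^{-\alpha}\Psi)=(1-\alpha/\beta)t^{-\alpha}\,\mathrm dA_0$. If $\gamma>1$, then $t^{-\alpha}\Psi(t)=\ell(\lambda_1,\lambda_2t^{\beta-\alpha})\to\lambda_1$ as $t\downarrow0$. Integration over $(0,1]$ proves (4). ∎

### A.4 Proof of Theorem 4.1

We have $1\le c\le1+\varepsilon\le2$. The function $\widetilde\ell$ is convex and homogeneous, and lies between $x\vee y$ and $x+y$. Both models therefore belong to $\mathcal E(\gamma)$. Moreover,

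$$
\widetilde\ell(cx,y)=\max\{\ell(x,\varepsilon x),\ell(x,y)\}=\ell(x,y\vee\varepsilon x).
$$

Write $x(t)=t^{1/\gamma}$. By Proposition 2.2, the two laws of $(Z,\Delta)$ agree on $\{Z>\varepsilon x(Z)\}$. It suffices to bound their total variation distance by $1/(2n)$.

If $\gamma=1$, the laws are identical, since $\varepsilon<1$.

If $\gamma<1$, they agree unless $x(Z)\ge\varepsilon^{-1/(1-\gamma)}\ge4\log n$. This event has probability at most $n^{-4}$.

If $1<\gamma<2$, they agree after the time $t_0=\varepsilon^{\gamma/(\gamma-1)}\le1/(4n)$, which satisfies $t_0=\varepsilon x(t_0)$. We bound the positive part of the first law minus the second. The first law gives $\{Z\le t_0,\Delta\ne1\}$ mass at most $\mathbb P(C\le t_0)\le t_0$. On $\{Z<t_0,\Delta=1\}$, in the variable $x\le1$, the first density is at most $e^{-x}$ and the second equals $ce^{-cx}$. Their difference is at most $(c-1)x\le\varepsilon$. The distance is therefore at most

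$$
t_0+\varepsilon x(t_0)=2t_0\le1/(2n).\qquad∎
$$

### A.5 Proof of Theorem 4.3

Let $P$ be the model with independent censoring and $c=1$. We construct $\widetilde P\in\mathcal E(\gamma)$ with $c-1\ge\rho_n/12$, such that the two sample laws are at total variation distance at most $1/2$.

This suffices. The two values of $S_T(1)$ differ by at least $e^{-2}\rho_n/12>\rho_n/100$, so no estimate is within $\rho_n/200$ of both. The two error probabilities therefore sum to at least $1/2$. In each construction $\Psi(1)\ge2$, so $v(1)\le1/2$.

*Case $\gamma<2$.* Apply Theorem 4.1 to $\ell(x,y)=x+y$. Then $c-1=\rho_n/4$.

*Case $\gamma>2$.* Keep independence and take $c=1+\rho_n/2$. The Kullback–Leibler divergence between the latent laws is $c-1-\log c\le1/(8n)$. Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, applied to the sample laws gives the claim.

*Case $\gamma=2$.* Put

$$
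\varepsilon=\frac1{6\sqrt{n\log n}},\qquad g(r)=\min(1,\varepsilon/r)\mathbf 1_{\{r<1\}},\qquad G(r)=\int_r^\infty g(s)\,\mathrm ds,
$$

and

$$
L(x,y)=x+y+xG(y/x),\qquad c=1+G(0)=1+\varepsilon\{1+\log(1/\varepsilon)\}.
$$

Then $\rho_n/12\le c-1\le1$. Since $G$ is convex, $L$ is convex and homogeneous. Since $\max\{0,G(0)-r\}\le G(r)\le G(0)$, we have $cx\vee y\le L(x,y)\le cx+y$. Hence $\widetilde\ell(x,y)=L(x/c,y)$ is a stable-tail dependence function. Let $\widetilde P$ be the model $(\widetilde\ell,c\sqrt t,t)$.

Use $r=\sqrt t$ as the time variable, so that the observed path is $(x,y)=(r,r^2)$. There are no ties. The event and censoring hazards under $P$ are $1$ and $2r$. Under $\widetilde P$ they are multiplied by

$$
u_1=1+G(r)+rg(r),\qquad u_0=1-g(r).
$$

Both factors equal one for $r>1$, and $0\le u_1-1\le\varepsilon\{1+\log(1/r)\}$ for $r<1$. Let $\varphi(u)=u\log u-u+1\le(u-1)^2$. For one observation,

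$$
\begin{aligned}
\mathrm{KL}(\widetilde P\,\|\,P)
&=\int_0^1\widetilde H(r^2)\{\varphi(u_1)+2r\varphi(u_0)\}\,\mathrm dr\\
&\le\varepsilon^2\int_0^1\{1+\log(1/r)\}^2\,\mathrm dr+\int_0^12rg(r)^2\,\mathrm dr\\
&=\varepsilon^2\{6+2\log(1/\varepsilon)\}\le12\varepsilon^2\log n=\frac1{3n}.
\end{aligned}
$$

Pinsker's inequality again gives the claim. ∎

### A.6 Proofs of Corollaries 4.4 and 4.5

For $\gamma\le1$, Corollary 4.4 follows from $S_T(1)=S_{T,C}(1,0)$. For $\gamma>1$, take the models in $\mathcal E(1/\gamma)$, exchange $T$ and $C$, and raise both times to the power $\gamma$. This transforms the complete observations bijectively. The resulting models have $\Lambda^1(t)=t^{1/\gamma}$ and $\Lambda^2(t)=ct$, so they lie in $\mathcal W(\gamma,2)$. Theorem 4.3 now applies to $S_{T,C}(0,1)$.

For Corollary 4.5, (1) gives $\rho_n(\gamma_n)\ge e^{-K}$ for all large $n$. ∎

### A.7 Empirical process bounds

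Let $\mathbb U_n$ be the uniform empirical distribution function. For $0\le\nu<1/2$, one has $\sup_u|\mathbb U_n(u)-u|/u^\nu=O_P(n^{-1/2})$ [10]. If $nu_n\to\infty$, then $\sup_{u\ge u_n}|\mathbb U_n(u)/u-1|\to0$ in probability [15]. Since $1-H(Z)$ is uniform, the following consequences hold uniformly over all models.

- **(E1)** $\|\widehat H-H\|_\infty=O_P(n^{-1/2})$. Hence, uniformly on $\{\widehat\Psi\le\frac14\log n\}$, both $|H/\widehat H-1|$ and $|\widehat\Psi-\Psi|$ are at most $O_P(n^{-1/2})e^{\widehat\Psi}$.
- **(E2)** For fixed $K$ and $0\le\nu<1/2$, $\sup_{0<\Psi\le K}|\widehat\Psi-\Psi|/\Psi^\nu=O_P(n^{-1/2})$.
- **(E3)** $\widehat\Psi/\Psi\to1$ in probability, uniformly on $\{(2n)^{-1}\log n\le\Psi\le\frac13\log n\}$.

We also use a maximal inequality. Let $f_w$, $0\le w\le\bar w$, be nonnegative functions that are continuous and nondecreasing in $w$. For i.i.d. variables $Y_i$ and a universal constant $K_0$,

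$$
\mathbb E\sup_w\Big|\sum_{i=1}^n\{f_w(Y_i)-\mathbb Ef_w(Y_i)\}\Big|\le K_0\{n\mathbb Ef_{\bar w}(Y_1)^2\}^{1/2}.\tag{8}
$$

This follows from [14, Theorems 2.6.7 and 2.14.1], because the subgraphs are nested.

Below, statements about random sets and random bounds hold with probability tending to one, uniformly over the class considered.

### A.8 Proof of Theorem 5.1

*Shapes.* For $j=1,2$, the function $-u^{j+1}\log u$ is Lipschitz on $[0,1]$. The expected absolute error in the left side of (3) is therefore at most a constant times

$$
\int_0^\infty\mathbb E|\widehat H-H|\frac{\mathrm dt}t\le n^{-1/2}\int_0^\infty\sqrt{H(1-H)}\,\frac{\mathrm dt}t\lesssim n^{-1/2}.
$$

The last step uses $\Psi\asymp t^\alpha+t^\beta$. By (E1), the coefficients on the right side of (3) have errors $O_P(n^{-1/2})$. The determinant bound then gives

$$
|\widehat\alpha-\alpha|+|\widehat\beta-\beta|=O_P(n^{-1/2}).
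$$

In particular, $\widehat\beta-\widehat\alpha$ has the correct sign.

*Joint survival function.* On $U$, (E1) gives $\widehat\Psi/\Psi=1+O_P(n^{-1/4})$, and $|\log t|\lesssim\log n$. Both expressions in (5) are thus estimated uniformly on $U$ with error $O_P(n^{-1/4})$. Moreover,

$$
U\supset\{2n^{-1/4}\le\Psi\le\tfrac15\log n\}.
$$

Put $\gamma_*=\gamma\wedge\gamma^{-1}$. The function $p$ maps $(0,\infty)$ monotonically onto $(0,1)$. The quantity $\min(p,1-p)$ has order $\Psi^{1/\gamma_*-1}$ for $t\le1$ and order $\Psi^{-(1-\gamma_*)}$ for $t\ge1$. Hence $\widehat p(U)$ covers $[0,1]$ except for two end intervals of length $O_P\{\rho_n(\gamma_*)\}$. Since $R$ is $2M$-Lipschitz,

$$
\|\widehat R-R\|_\infty=O_P\{\rho_n(\gamma_*)\}.\tag{9}
$$

As $R\ge1/(2M)$, replacing $\widehat R$ by $R$ changes the exponent of $\widehat S_{T,C}$ by a relative amount of this order. It therefore changes $\widehat S_{T,C}$ uniformly by at most the same order. The resulting function is the true copula evaluated at $\exp(-\lambda_1t^{\widehat\alpha})$ and $\exp(-\lambda_2s^{\widehat\beta})$. Copulas are Lipschitz, and Weibull survival functions are locally Lipschitz in their parameters for the supremum norm. This proves the second assertion.

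*Event survival function.* It remains to show that $\widehat\lambda_1-\lambda_1=O_P(\rho_n)$. For $\gamma<1$, this follows from (9), since $R(0)=\lambda_1$.

Let $\gamma>1$. When $|\widehat\alpha-\alpha|\le(\beta-\alpha)/4$ and $z\le1$,

$$
|z^{-\widehat\alpha}-z^{-\alpha}|\lesssim|\widehat\alpha-\alpha|\,z^{-(\alpha+\beta)/2}.
$$

Also $Z=C$ when $\delta=0$, and $\mathbb EC^{-(\alpha+\beta)/2}\lesssim1$. Replacing $\widehat\alpha,\widehat\beta,\widehat H$ by their true values therefore changes $\widehat\lambda_1$ by $O_P(n^{-1/2})$.

We are left with the sample mean $\bar X_n$ of $X$. Since $X\lesssim C^{-\alpha}$, we have $\mathbb P(X>z)\lesssim z^{-\gamma}$. Truncation at $u=n^{1/\gamma}$ yields

$$
\begin{aligned}
\mathbb E|\bar X_n-\mathbb EX|
&\le2\mathbb E[X;X>u]+\{n^{-1}\mathbb E[X^2;X\le u]\}^{1/2}\\
&\lesssim u^{1-\gamma}+n^{-1/2}\Big(1+\int_1^uz^{1-\gamma}\,\mathrm dz\Big)^{1/2}\lesssim\rho_n.\qquad∎
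\end{aligned}
$$

### A.9 Proof of Theorem 5.2

The set $B=\bigcup_jB_j$ does not depend on $N$. Put

$$
Q=\min_NQ_N,\qquad\zeta=\sup_{t\in B}\big\{|\widehat v(t)-v(t)|+|H(t)/\widehat H(t)-1|\big\}.
$$

Both are functions of the first half of the sample. We bound the error of $\widehat J$ in terms of $Q+\zeta$, show that $Q+\zeta=O_P(\rho_n)$, and then pass to $\widetilde S_T$.

**Step 1: a conditional bound.** Condition on the first half, and suppose that $\zeta<\eta$, so that $v<1$ on $B$. Call bin $j$ good if $e_j\ge1$. For a good bin, (2) gives

$$
\mu_j:=\frac{\mathbb ED_j}{e_j}=\frac{\int_{B_j}H\,m(v)\,\mathrm dt}{\int_{B_j}\widehat H\,\mathrm dt}\le2.
$$

Since $D_j$ is binomial, $\xi_j=D_j/e_j-\mu_j$ satisfies $\mathbb E\xi_j^2\le2/e_j$.

Extend $m$ by zero on $(-\infty,0]$ and by one on $[1,\infty)$. For $u\in I_j$ and $t\in B_j$, we have $|v(t)-u|\le h+\zeta$. Monotonicity gives

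$$
|\mu_j-m(u)|\le\chi(u):=m(u+h+\zeta)-m(u-h-\zeta)+\zeta.
$$

Here $\chi\le2$ and $\int_0^1\chi\le2h+3\zeta$.

Let $\phi(u,z)=z/(1-uz)$. For $0\le u\le\bar w$, $z_0\in[0,1]$ and $z\ge0$,

$$
\Big|\phi(u,z\wedge(1+\eta))-\phi(u,z_0)-\frac{z-z_0}{(1-uz_0)^2}\Big|\lesssim(z-z_0)^2.
$$

For $z\le1+\eta$, this is Taylor's formula with $1-uz\ge\eta^2$. For larger $z$, the left side is $\lesssim1+|z-z_0|$, while $z-z_0>\eta$.

Apply this inequality with $z=D_j/e_j$ and $z_0=m(u)$, and integrate. The bins that are not good have total length at most $Q$. Thus

$$
\sup_{w\le\bar w}|\widehat J(w)-J(w)|\lesssim
\sup_{w\le\bar w}\Big|\sum_{j\text{ good}}\omega_j(w)\xi_j\Big|+h\sum_{j\text{ good}}\xi_j^2+Q+\zeta,
$$

where

$$
\omega_j(w)=\int_{I_j\cap[0,w]}\{1-um(u)\}^{-2}\,\mathrm du\le h/\eta^2.
$$

The second term has expectation at most $2Q$. For the first, apply (8) to

$$
f_w(Z,\delta)=(1-\delta)\sum_{j\text{ good}}\omega_j(w)\mathbf 1_{B_j}(Z)/e_j.
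$$

The sets $B_j$ are disjoint, so $n\mathbb Ef_{\bar w}^2\lesssim h^2\sum_{j\text{ good}}1/e_j\le Q^2$. Consequently, on $\{\zeta<\eta\}$,

$$
\mathbb E\Big[\sup_{w\le\bar w}|\widehat J(w)-J(w)|\ \Big|\ \text{first half}\Big]\lesssim Q+\zeta.\tag{10}
$$

**Step 2: bounds on $\zeta$ and $Q$.** Throughout $\mathcal N(\gamma,M)$,

$$
\max(t,t^{1/\gamma}/M)\le\Psi(t)\le t+Mt^{1/\gamma}.\tag{11}
$$

By (E3) and monotonicity, $V$ is contained in the range covered by (E3), and it contains $\{2n^{-1}\log n\le\Psi\le\frac15\log n\}$. In particular, $\widehat v/v\to1$ uniformly on $V$. To bound $Q$, we evaluate $Q_N$ at $N=\lceil1/\rho_n\rceil$, for which $h\asymp\rho_n$.

*Case $\gamma>1$.* By (11), there is a fixed $\tau$ such that $v\ge1-\eta/2$ on $[\tau,\infty)$. Hence $B\subset(0,\tau)$, $[1/n,\tau]\subset V$ and $\widehat v(\tau)>\bar w$. On $(0,\tau]$,

$$
H\asymp1,\qquad\Psi\asymp t^{1/\gamma},\qquad v\asymp t^{1-1/\gamma},\qquad |H/\widehat H-1|=O_P(n^{-1/2}).
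$$

On $V\cap(0,1/n]$, both $v$ and $\widehat v$ are $\lesssim n^{-(1-1/\gamma)}\le\rho_n$. Choose $\nu\in(0,1/2)$ with $(1-\nu)/\gamma<1/2$. On $[1/n,\tau]$, (E2) gives

$$
|\widehat v-v|=\widehat v\,\frac{|\widehat\Psi-\Psi|}\Psi\le O_P(n^{-1/2})\,t^{1-1/\gamma-(1-\nu)/\gamma}.
$$

A power of $t$ is largest at an endpoint. The right side is therefore $O_P(n^{-1/2}\vee n^{-(1-1/\gamma)})$, and $\zeta=O_P(\rho_n)$.

Choose a fixed integer $j_0$ with $\widehat v(1/n)\le j_0h$. For $j_0<j\le N$, let

$$
t_j=\inf\{t\ge1/n:\widehat v(t)\ge jh\}\le\tau.
$$

The function $\widehat v$ is right-continuous and jumps only downwards, so $\widehat v(t_j)=jh$. For $t\in((1-1/j)t_j,t_j]$,

$$
\widehat v(t)\ge t/\widehat\Psi(t_j)>(j-1)h\ge\widehat v(1/n).
$$

This interval therefore excludes $1/n$, and $\widehat v\le jh$ on it by the definition of $t_j$. It is thus contained in $B_j$. Its length is

$$
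t_j/j=h\widehat\Psi(t_j)\asymp h(jh)^{1/(\gamma-1)}.
$$

It follows that $e_j\gtrsim nh(jh)^{1/(\gamma-1)}$, and

$$
Q\lesssim h+\frac1n\sum_{j=1}^N(jh)^{-1/(\gamma-1)}.
$$

The sum has order $h^{-1/(\gamma-1)}$, $h^{-1}\log(1/h)$ or $h^{-1}$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. In each case $Q\lesssim\rho_n$.

*Case $\gamma<1$.* Now (11) gives a fixed $\tau>0$ such that $v\ge1-\eta/2$ on $(0,\tau]$. Hence $B\subset V\cap[\tau,\infty)$. On the latter set, (E1) shows that $|\widehat v-v|$ and $|H/\widehat H-1|$ are $O_P(n^{-1/4})$. In particular, $\zeta=o_P(\rho_n)$.

Almost everywhere, $0\le t\Psi'\le t+(M/\gamma)t^{1/\gamma}\lesssim\Psi$. Therefore $|v'|\lesssim1$ on $[\tau,\infty)$. Define $\tau_n$ by $\Psi(\tau_n)=\frac15\log n$. Then $[\tau,\tau_n]\subset V$, and (11) gives

$$
v(\tau_n)\le M^\gamma\Psi(\tau_n)^{\gamma-1}\le j_0h
$$

for a fixed integer $j_0$.

For $j_0<j\le N$, the function $v$ crosses the middle third of $I_j$ during $[\tau,\tau_n]$. It spends time $\gtrsim h$ there. These times belong to $B_j$, because $n^{-1/4}=o(h)$. Since $\widehat H\ge n^{-1/4}$ on $V$, we obtain $e_j\gtrsim n^{3/4}h$, and

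$$
Q\lesssim h+n^{-3/4}h^{-1}\lesssim\rho_n.
$$

In both cases, (10) and Markov's inequality give $\sup_{w\le\bar w}|\widehat J-J|=O_P(\rho_n)$.

**Step 3: the survival function.** For fixed $t$, put

$$
F(\psi)=\psi\exp\{-J((t/\psi)\wedge\bar w)\}.
$$

Since $0\le m\le1$, we have $e^{-J}\ge\eta$ and $0\le J'\le1/\eta$ on $[0,\bar w]$. Hence $F(\psi)\ge\eta\psi$, and $0\le F'\le2/\eta$ almost everywhere.

If $v(t)\le\bar w$, then $S_T(t)=e^{-F(\Psi(t))}$ by (2). The map $z\mapsto\exp(-\psi e^{-z})$ is $1$-Lipschitz for every $\psi$. Therefore

$$
|\widetilde S_T(t)-S_T(t)|\le\sup_{w\le\bar w}|\widehat J(w)-J(w)|+2\eta^{-2}|\widehat H(t)^\eta-H(t)^\eta|.
$$

If $\gamma>1$, the relevant times satisfy $t\le\tau$, so the last term is uniformly $O_P(n^{-1/2})$. If $\gamma<1$, it is uniformly $O_P(n^{-\eta/2})=o_P(\rho_n)$. ∎
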